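\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{asm}{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}

\begin{document}

\title{Change Points via Consistent Objectives:\\ A Classification of the Local Criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact search methods estimate multiple change points by maximizing an objective over all segmentations. We determine which objectives can succeed. We consider every continuous function of the candidate locations and the segment distributions in which no term involves both the first and the last segment, and give necessary and sufficient conditions for it to be maximized, in the population, at the true change points. On a compact sample space this leads to a threshold for the minimum segment size. Above order $\log T$, every objective that is uniquely maximized at the truth gives consistent estimates. Below order $\log T$, the only consistent objectives are sums of segment costs generated by a convex function of the empirical distribution.

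The classification settles which two-sample divergences can be used in the cp3o objective of James and Matteson. The divergence must ignore the segment lengths, obey the triangle inequality, and be additive along mixtures. Even then, some change points cannot be identified. In particular, the maximizer of the e-cp3o objective is inconsistent. Weighting each divergence by a concave function of the position of its change point removes the obstruction. Applied to the square root of the energy statistic, this consistently estimates the number and locations of arbitrary distributional changes. It requires only an $\alpha$th moment, uses no penalty, and allows the number of changes to grow.
\end{abstract}

\section{Introduction}

Change point analysis divides a time series into stretches on which its distribution does not vary. An exact search procedure assigns a score to every segmentation and then finds the best one, usually by dynamic programming with pruning \citep{killick}. However fast the search is, it is useful only if the score is largest near the true segmentation. This paper identifies the scores that have this property.

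We work with the offline problem, with time rescaled to the unit interval. The observations $Z_1,\dots,Z_T$ are independent. There are points $0=\tau_0<\tau_1<\dots<\tau_{k+1}=1$ and distributions $F_0,\dots,F_k$, with $F_{j-1}\ne F_j$, such that $Z_i\sim F_j$ when $\tau_j<i/T\le\tau_{j+1}$. A candidate segmentation has points $\sigma_1<\dots<\sigma_k$, segment lengths $n_0,\dots,n_k$, and segment distributions $P_0,\dots,P_k$. Each $P_i$ is an empirical distribution in the sample and a mixture of the $F_j$ in the population.

Most objectives add up a cost over the segments. Consistency is known for least squares \citep{yao}, for general contrasts and penalized costs \citep{lavielle,zheng}, and for kernel least squares \citep{garreau}. These results give sufficient conditions within the class of segment costs. They do not say whether anything outside that class can work.

\citet{james} proposed a different class. Their cp3o procedure aims to maximize
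\begin{equation}\label{cp3o}
\sum_{i=1}^k R(n_{i-1},n_i;P_{i-1},P_i),
\end{equation}
where $R$ is a divergence between adjacent segments. A criterion of this form also appears in the agglomerative method of \citet{matteson}. Its attraction is that almost any two-sample statistic would yield a multiple change point method. James and Matteson state a consistency theorem to this effect and apply it to the energy statistic. \citet{zhang} add a Kolmogorov--Smirnov version, and recommend choosing $R$ by two properties that involve at most one change. \citet{serre} give an exact dynamic program for arbitrary costs on pairs of segments, and leave for future work the construction of such costs from hypothesis tests. We know of no earlier characterization of the objectives that are valid, for \eqref{cp3o} or for any larger class.

We give one for all \emph{local} objectives, meaning those in which no term involves both $P_0$ and $P_k$. Theorem \ref{main} shows that a continuous local objective is maximized at the truth if and only if it has the form
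\begin{equation}\label{form}
a(P_0)+\sum_{i=1}^k e_{\sigma_i}(P_{i-1},P_i),
\end{equation}
where $a$ and $e$ satisfy four explicit conditions. In this sense a sum over adjacent pairs is the general form of a valid objective. But its terms depend on the \emph{position} of the change point, and not on the lengths of the two segments. There are three main consequences.

First, when short segments are permitted, a consistent local objective must equal $\sum_i n_i\Phi(P_i)$ for a convex $\Phi$ (Theorem \ref{threshold}). Convex functions of a distribution are the generators of proper scoring rules \citep{savage,gneiting}, and they yield the least squares, multinomial likelihood and kernel costs. The familiar form of these costs is therefore forced by consistency.

Second, \eqref{cp3o} is maximized at the truth exactly when $R$ is a distance for which mixing two distributions traces a shortest path (Theorem \ref{div}). Such distances are the subject of Hilbert's fourth problem \citep{pogorelov}. No choice of $R$ makes the maximizer unique in all cases, and the consistency claimed for e-cp3o fails already for two equal Gaussian mean shifts (Proposition \ref{counter}).

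Third, the cp3o idea can be rescued. For any norm, the objective
\begin{equation}\label{new}
\sum_{i=1}^k\sigma_i(1-\sigma_i)\,\|P_i-P_{i-1}\|
\end{equation}
is uniquely maximized at the truth. When $k=1$ it belongs to the classical family of weighted norm estimators \citep{carlstein,dumbgen,brodsky}. Its validity for several change points appears to be new. With the energy norm it has the statistical guarantees that James and Matteson sought (Theorem \ref{final}).

Section \ref{Sec:local} contains the classification and the general consistency theorem. Section \ref{Sec:energy} treats divergences and energy statistics, and Section \ref{Sec:end} concludes.

\section{Local Objectives}\label{Sec:local}

Let $\cP$ be a convex set of distributions with more than one element. A \emph{path} is a left-continuous step function $f:(0,1]\to\cP$, and $J(f)$ is its finite set of jump times. Data drawn from $f$ are independent with $Z_i\sim f(i/T)$. We write $P|_tQ$ for the path equal to $P$ on $(0,t]$ and to $Q$ afterwards, and set
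$$f(s,u]=\frac1{u-s}\int_s^uf(t)\,dt .$$
To \emph{average} $f$ over $(s,u]$ is to replace it on that interval by the constant $f(s,u]$.

Fix $k\ge2$, and let $\Sigma_k$ be the set of segmentations $0=\sigma_0<\sigma_1<\dots<\sigma_{k+1}=1$. We identify $\sigma$ with the set $\{\sigma_1,\dots,\sigma_k\}$. Its $i$th segment is $(\sigma_i,\sigma_{i+1}]$, of length $n_i$, for $0\le i\le k$. Let $A_\sigma f$ be the result of averaging $f$ over every segment. An \emph{objective} is a real function $G(\sigma;P_0,\dots,P_k)$ on $\Sigma_k\times\cP^{k+1}$, and $G(\sigma,f)$ denotes its value at $P_i=f(\sigma_i,\sigma_{i+1}]$. Two assumptions are in force throughout this section.

\begin{asm}\label{cont}
When the $P_i$ range over the mixtures of a fixed finite subset of $\cP$, the objective is jointly continuous in $\sigma$ and the mixing weights.
\end{asm}

\begin{asm}\label{local}
There are functions $G'$ and $G''$ such that $G=G'(\sigma;P_0,\dots,P_{k-1})+G''(\sigma;P_1,\dots,P_k)$.
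\end{asm}

Assumption \ref{local} covers sums over single segments, over adjacent pairs, and over windows of up to $k$ segments. The terms may differ from each other, and may depend on $k$ and on all of the candidate locations.

We call $G$ \emph{Fisher consistent} if $G(\sigma,f)\le G(J(f),f)$ for every $\sigma\in\Sigma_k$ and every path with exactly $k$ jumps. It is \emph{strictly} Fisher consistent if equality holds only at $\sigma=J(f)$.

In a sample, a segmentation is \emph{admissible} if its points are multiples of $1/T$ and each segment contains at least $\delta_T\ge1$ observations. In asymptotic statements we assume $\delta_T=o(T)$. The following standard argument shows that Fisher consistency cannot be dispensed with.

\begin{lem}\label{bridge}
Let the data be drawn from a path $f$ with $J(f)=\tau\in\Sigma_k$. Suppose that, for each $\eta>0$, a sample objective $\widehat G$ converges in probability to $G(\cdot,f)$ uniformly over admissible $\sigma$ with $\min_in_i\ge\eta$. If $G(\sigma,f)>G(\tau,f)$ for some $\sigma\in\Sigma_k$, then there is a neighborhood of $\tau$ that, with probability tending to one, contains no maximizer of $\widehat G$.
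\end{lem}
\begin{proof}
By continuity there are $c>0$ and compact neighborhoods $U$ of $\tau$ and $U'$ of $\sigma$ in $\Sigma_k$ with $\min_{U'}G(\cdot,f)\ge\max_UG(\cdot,f)+c$. For large $T$ the set $U'$ contains an admissible segmentation, and the convergence is uniform on $U\cup U'$.
\end{proof}

No rule for choosing the number of change points can repair such a failure, since it occurs when the correct number is chosen.

\subsection{Classification}

We first derive the form \eqref{form}, then the conditions on its terms, and finally show that these conditions suffice. The starting point is that a spurious change point is a limit of very small true ones.

\begin{lem}\label{spurious}
Let $G$ be Fisher consistent and let $f$ have at most $k$ jumps. Then $H(f)=G(\sigma,f)$ takes the same value for all $\sigma\in\Sigma_k$ containing $J(f)$. Moreover $H(A_{\sigma'}f)\le H(f)$ for every $\sigma'\in\Sigma_k$.
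\end{lem}
\begin{proof}
Take $\sigma\supset J(f)$, and let $g$ alternate between two elements of $\cP$ on the segments of $\sigma$. For small $\epsilon>0$ the path $f_\epsilon=(1-\epsilon)f+\epsilon g$ has jump set exactly $\sigma$. Hence $G(\sigma',f_\epsilon)\le G(\sigma,f_\epsilon)$, and letting $\epsilon\to0$ gives $G(\sigma',f)\le G(\sigma,f)$. If $\sigma'$ also contains $J(f)$, then symmetry gives equality. Finally, $G(\sigma',f)=G(\sigma',A_{\sigma'}f)=H(A_{\sigma'}f)$.
\end{proof}

Let $a(P)$ be the value of $H$ at the constant path $P$, and put $e_t(P,Q)=H(P|_tQ)-a(P)$ for $0<t<1$. Then $e_t(P,P)=0$. Both functions are continuous in the sense of Assumption \ref{cont}, as is seen by evaluating $G$ at $\sigma_i=t+(i-1)(1-t)/k$.

\begin{lem}\label{rep}
Let $G$ be Fisher consistent. If $f$ has jumps $t_1<\dots<t_m$, with $m\le k$, and successive values $F_0,\dots,F_m$, then
\begin{equation}\label{H}
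H(f)=a(F_0)+\sum_{j=1}^me_{t_j}(F_{j-1},F_j).
\end{equation}
Consequently $G$ has the form \eqref{form}.
\end{lem}
\begin{proof}
For $m\le1$ this is the definition. For $m\ge2$, choose $\sigma\supset J(f)$ with $\sigma_1=t_1$ and $\sigma_k=t_m$. Let $f'$ be $f$ with its value on $(0,t_1]$ changed to $F_1$. Let $f''$ be $f$ with its value on $(t_m,1]$ changed to $F_{m-1}$, and let $f'''$ incorporate both changes. The first change affects only $P_0$ and the second only $P_k$. Assumption \ref{local} therefore gives
$$H(f)=H(f')+H(f'')-H(f''').$$
The right side of \eqref{H} obeys the same identity, and the three new paths have fewer than $m$ jumps. So \eqref{H} follows by induction. Since $e_t(P,P)=0$, applying \eqref{H} to the path with value $P_i$ on the $i$th segment of $\sigma$ gives \eqref{form}.
\end{proof}

The conditions that characterize Fisher consistency are the following. They are required for all $O,P,Q\in\cP$ and all times in $[0,1]$.
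\begin{itemize}
\item[(C1)] $e_t(O,Q)\le e_t(O,P)+e_t(P,Q)$, with equality if $P$ is a mixture of $O$ and $Q$.
\item[(C2)] The function $t\mapsto e_t(P,Q)$ is continuous and concave.
\item[(C3)] For $s<u$, the function $x\mapsto(e_u-e_s)\big(P,(1-x)P+xQ\big)$ is concave on $[0,1]$.
\item[(C4)] $e_0(P,Q)\ge a(Q)-a(P)$ and $e_1(P,Q)\ge0$.
\end{itemize}
Condition (C1) implies $e_t(P,P)=0$, but $e_t$ need not be symmetric or nonnegative. For $s<t<u$ and $P,Q\in\cP$ we will use the notation
\begin{equation}\label{D}
\lambda=\frac{u-t}{u-s},\qquad M=(1-\lambda)P+\lambda Q,\qquad D(s,t,u;P,Q)=e_t(P,Q)-e_s(P,M)-e_u(M,Q).
\end{equation}
Thus $t=\lambda s+(1-\lambda)u$, and $M$ is the mean of $P|_tQ$ on $(s,u]$.

\begin{lem}\label{nec}
If $G$ is Fisher consistent, then $e_t$ has finite limits $e_0$ and $e_1$ at the endpoints, and (C1)--(C4) hold.
\end{lem}
\begin{proof}
Let $0<s<t<u<1$, and let $f$ equal $O$ on $(0,s]$, $P$ on $(s,t]$, and $Q$ on $(t,1]$. Apply Lemma \ref{spurious} with $\sigma'$ consisting of $s$, $u$, and $k-2$ points of $(0,s)$. By \eqref{H},
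\begin{equation}\label{key}
e_s(O,M)+e_u(M,Q)\le e_s(O,P)+e_t(P,Q).
\end{equation}
As $t\downarrow s$ we have $M\to Q$, and \eqref{key} becomes the triangle inequality for $e_s$. Taking $O=P$ in \eqref{key} gives $D\ge0$. Letting $s,u\to t$ with $\lambda$ fixed then gives $e_t(P,M)+e_t(M,Q)\le e_t(P,Q)$. This proves (C1) for $0<t<1$.

Next fix $P$ and $Q$, and put $P^x=(1-x)P+xQ$ and $E(t,x)=e_t(P,P^x)$. By (C1), $e_t(P^x,P^y)=E(t,y)-E(t,x)$ for $x\le y$. The inequality $D(s,t,u;P^x,P^z)\ge0$ thus reads
\begin{equation}\label{E}
[E(s,y)-E(s,x)]+[E(u,z)-E(u,y)]\le E(t,z)-E(t,x),
\end{equation}
for $s<u$, $x<z$, $t=\lambda s+(1-\lambda)u$ and $y=(1-\lambda)x+\lambda z$.

Suppose first that $E$ is smooth. Dividing \eqref{E} by $z-x$ and letting $z\downarrow x$ gives
$$\lambda\,\partial_xE(s,x)+(1-\lambda)\,\partial_xE(u,x)\le\partial_xE(t,x).$$
Integration in $x$ shows that $E(\cdot,z)-E(\cdot,x)$ is concave for $x<z$. Alternatively, move all terms of \eqref{E} to the left, divide by $u-s$, and let $s,u\to t$ with $\lambda$ fixed. This gives
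$$(1-\lambda)\,\partial_tE(t,x)+\lambda\,\partial_tE(t,z)\le\partial_tE(t,y).$$
Integration in $t$ shows that $E(u,\cdot)-E(s,\cdot)$ is concave for $s<u$.

In general $E$ is only continuous on $(0,1)\times[0,1]$. However, \eqref{E} is linear in $E$ and invariant under translations of both arguments. It therefore holds on $(\epsilon,1-\epsilon)^2$ for the convolution of $E$ with a smooth probability density supported in $(-\epsilon,\epsilon)^2$. Both concavity statements pass to the limit $\epsilon\to0$, and extend to $x=0$ and $z=1$ by continuity. This proves (C2) and (C3) for times in $(0,1)$.

Finally, apply Lemma \ref{spurious} to $P|_tQ$, once with $\sigma'_k=s<t$ and once with $\sigma'_1=u>t$. Writing $M'$ and $M''$ for the means of this path on $(s,1]$ and $(0,u]$, we obtain
$$e_s(P,M')\le e_t(P,Q),\qquad a(M'')+e_u(M'',Q)\le a(P)+e_t(P,Q).$$
A concave function on $(0,1)$ has limits in $[-\infty,\infty)$ at the endpoints. Since $M'\to P$ as $t\uparrow1$ and $M''\to Q$ as $t\downarrow0$, these limits are finite and satisfy (C4). Conditions (C1)--(C3) extend to the endpoints by taking limits.
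\end{proof}

For the converse we show that averaging never raises the objective. For segment costs this is Jensen's inequality. It also resembles the fact that deleting a vertex of a polygon never raises its total curvature \citep{milnor}.

\begin{lem}\label{merge}
Let $a$ and $e$ satisfy (C1)--(C4), and define $H$ by \eqref{H} for paths with any number of jumps. If $f$ equals $P$ on $(s,t]$ and $Q$ on $(t,u]$, where $0\le s<t<u\le1$, then averaging over $(s,u]$ lowers $H$ by at least $D(s,t,u;P,Q)\ge0$. Consequently, averaging any path over any interval never raises $H$.
\end{lem}
\begin{proof}
The functions $A(v)=e_v(P,M)$ and $B(v)=e_v(M,Q)$ are concave, and $A(v)+B(v)=e_v(P,Q)$. For $v>t$, comparing the values at $x=0,\lambda,1$ in (C3) gives
$$\lambda[B(v)-B(t)]\le(1-\lambda)[A(v)-A(t)].$$
The right derivatives at $t$ therefore satisfy $\lambda B'\le(1-\lambda)A'$. By concavity,
$$A(s)+B(u)\le A(t)+B(t)+(u-s)\big[\lambda B'-(1-\lambda)A'\big]\le e_t(P,Q).$$
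Hence $D\ge0$.

Averaging removes the term $e_t(P,Q)$ from \eqref{H}. If $s>0$, it changes a term $e_s(O,P)$ to $e_s(O,M)$, where $O=f(s)$. If $s=0$, it changes $a(P)$ to $a(M)$. By (C1) or (C4), the increase is at most $e_s(P,M)$. If $u<1$, the term at $u$ similarly increases by at most $e_u(M,Q)$. If $u=1$ there is no such term, and $e_1(M,Q)\ge0$. The total decrease is thus at least $D$. Averaging over a general interval is a finite sequence of these steps.
\end{proof}

\begin{thm}\label{main}
Let $k\ge2$, and let $G$ satisfy Assumptions \ref{cont} and \ref{local}. Then $G$ is Fisher consistent if and only if
$$G(\sigma;P_0,\dots,P_k)=a(P_0)+\sum_{i=1}^ke_{\sigma_i}(P_{i-1},P_i)$$
for functions $a$ and $e$ satisfying (C1)--(C4). It is strictly Fisher consistent if and only if, in addition, $D(s,t,u;P,Q)>0$ whenever $0<s<t<u<1$ and $P\ne Q$.
\end{thm}
\begin{proof}
Necessity follows from Lemmas \ref{rep} and \ref{nec}. Conversely, Lemma \ref{merge} gives $G(\sigma,f)=H(A_\sigma f)\le H(f)=G(\tau,f)$, where $\tau=J(f)$.

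For strictness, let $\eta>0$ be less than half the shortest segment of $\tau$, and suppose that $\max_j|\sigma_j-\tau_j|>\eta$. Then one of the $k$ disjoint intervals $[\tau_j-\eta,\tau_j+\eta]$ contains no point of $\sigma$. We can form $A_\sigma f$ by averaging over this interval first. Therefore
\begin{equation}\label{sep}
G(\sigma,f)\le G(\tau,f)-\min_jD(\tau_j-\eta,\tau_j,\tau_j+\eta;F_{j-1},F_j).
\end{equation}
So positivity of $D$ implies strict Fisher consistency.

Now suppose that $D(s,t,u;P,Q)=0$, with $0<s<t<u<1$ and $P\ne Q$. Averaging $P|_tQ$ over $(s,u]$ then leaves $H$ unchanged. By Lemma \ref{merge}, so does any sequence of averagings over subintervals of $(s,u]$, since it can be followed by averaging over all of $(s,u]$. Averaging over a small interval around a jump turns it into two jumps. Doing this $k-1$ times gives a path $g$ with exactly $k$ jumps $\tau_1<\dots<\tau_k$, all in $(s,u)$. Let $\sigma$ be $\tau$ with its first point moved to some $\sigma_1\in(s,\tau_1)$. Then $A_\sigma g$ is $g$ averaged over $(\sigma_1,\tau_2]\subset(s,u]$, and so $G(\sigma,g)=G(\tau,g)$.
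\end{proof}

The conditions do not involve $k$, so validity for one $k\ge2$ yields a valid objective for every number of change points. Assumption \ref{local} cannot simply be dropped, because any increasing transformation preserves Fisher consistency.

\subsubsection*{Objectives Based on Segment Lengths}

In practice the terms of an objective usually depend on the lengths of the segments and not on their positions. The answer is then more explicit. Call $d:\cP^2\to[0,\infty)$ a \emph{projective distance} if it satisfies (C1). Examples include $\|P-Q\|$ for any seminorm, such as the Kolmogorov--Smirnov, total variation and $1$-Wasserstein distances.

\begin{prop}\label{length}
Suppose that $G$ is a sum of terms, each depending only on the lengths and distributions of at most $r$ consecutive segments, and that $k\ge\max(2,2r-1)$. Then $G$ is Fisher consistent if and only if
$$G=\sum_{i=0}^kn_i\Phi(P_i)+\sum_{i=1}^kd(P_{i-1},P_i)+b(P_0),$$
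where $\Phi$ is convex, $d$ is a projective distance, and $b(Q)-b(P)\le d(P,Q)$. It is strictly Fisher consistent if and only if, in addition, $\Phi$ is strictly convex.
\end{prop}
\begin{proof}
Let $G$ be Fisher consistent. Take $\sigma$ with $\sigma_r=t$, and translate all of its points by a small $h$. Only $n_0$ and $n_k$ change. Every term involving the first segment lies to the left of $\sigma_r$, and every term involving the last lies to its right. Hence
$$e_{t+h}(P,Q)-e_t(P,Q)=\varphi(P)+\psi(Q)$$
for some functions $\varphi$ and $\psi$. Taking $P=Q$ shows that $\psi=-\varphi$. It follows that $e_t(P,Q)+e_t(Q,P)$ is locally constant in $t$, and so constant. Both summands are concave, so both are affine. Setting $d=e_1$ and $\Phi=\varphi/h$, for any one choice of $t$ and $h\neq0$, we get
\begin{equation}\label{affine}
e_t(P,Q)=d(P,Q)+(1-t)[\Phi(Q)-\Phi(P)].
\end{equation}
Summation by parts turns \eqref{form} with \eqref{affine} into the stated form, with $b=a-\Phi$, and conversely. For \eqref{affine}, conditions (C1)--(C4) are exactly the stated conditions on $\Phi$, $d$ and $b$. Finally, $D=(u-s)[(1-\lambda)\Phi(P)+\lambda\Phi(Q)-\Phi(M)]$.
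\end{proof}

\subsection{Consistency}

We now pass from the population to the sample. Let $\widehat G(\sigma)$ be $G$ evaluated at the empirical distributions of the segments, and let $\hat\sigma$ maximize it over admissible $\sigma\in\Sigma_k$. We call $G$ \emph{consistent} if $\hat\sigma\to J(f)$ in probability for every path $f$ with $k$ jumps.

\begin{asm}\label{compact}
The set $\cP$ consists of all distributions on a compact metric space, with the weak topology, and $G$ is continuous on $\Sigma_k\times\cP^{k+1}$.
\end{asm}

This assumption is used only in the next theorem.

\begin{thm}\label{threshold}
Let $k\ge2$, and suppose that Assumptions \ref{local} and \ref{compact} hold.
\begin{itemize}
\item[(a)] Every consistent $G$ is Fisher consistent. If $\delta_T/\log T\to\infty$, then every strictly Fisher consistent $G$ is consistent.
\item[(b)] If $\delta_T=o(\log T)$ and $G$ is consistent, then $G=\sum_{i=0}^kn_i\Phi(P_i)$ for a continuous convex $\Phi$.
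\item[(c)] If $G=\sum_{i=0}^kn_i\Phi(P_i)$ with $\Phi$ continuous and strictly convex, then $G$ is consistent for every $\delta_T=o(T)$.
\end{itemize}
\end{thm}
\begin{proof}
The space $\cP$ is compact. It is metrized by $\sum_m2^{-m}|\int\phi_m\,d(P-Q)|$, where the $\phi_m$ are dense among the continuous functions bounded by one. Apply Hoeffding's inequality to each $\phi_m$, and take a union bound over the at most $T^2$ segments. If $m_T/\log T\to\infty$, this shows that the empirical distribution of $(s,u]$ approaches $f(s,u]$ in probability, uniformly over segments with at least $m_T$ observations. In particular the convergence hypothesis of Lemma \ref{bridge} holds, which proves the first claim of (a).

Let $G$ be Fisher consistent. Then $a$ is continuous, and $e$ is continuous on $(0,1)\times\cP^2$. We check that $e$ is also continuous at $t=1$; the case $t=0$ is symmetric. Let $C=4\sup|e_{1/2}-e_{1/4}|$. Concavity gives $e_{t'}\le e_t+C(t'-t)$ for $1/2\le t\le t'\le1$. If $(t_n,P_n,Q_n)\to(1,P,Q)$, it follows that $\limsup e_{t_n}(P_n,Q_n)\le e_t(P,Q)+C(1-t)$ for $1/2\le t<1$. Letting $t\uparrow1$ proves upper semicontinuity. By (C1),
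$$e_{t_n}(P_n,Q_n)\ge e_{t_n}(P,Q)-e_{t_n}(P,P_n)-e_{t_n}(Q_n,Q).$$
Upper semicontinuity of the last two terms now gives lower semicontinuity. Thus $e$ is uniformly continuous on $[0,1]\times\cP^2$. If $\delta_T/\log T\to\infty$, then by \eqref{form} the difference $\widehat G-G(\cdot,f)$ tends to zero in probability uniformly over all admissible segmentations. Together with \eqref{sep}, this proves (a).

In (c), a segment shorter than $\eta$ contributes at most $\eta\sup|\Phi|$ in absolute value to either objective. The convergence is therefore uniform whatever the value of $\delta_T$. Proposition \ref{length} and \eqref{sep} complete the proof.

For (b), we know from (a) that $G$ has the form \eqref{form}. Consistency also implies that $\max\widehat G\to H(f)$ in probability for each path with $k$ jumps. By (C1), the number $c=e_t(F,Q)+e_t(Q,F)$ is nonnegative. Suppose that it is positive for some $t\in(0,1)$, $F$ and $Q$. By continuity we may assume that $Q$ is the empirical distribution of points $z_1,\dots,z_m$, and that $F$ gives positive mass to each of them.

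Draw the data from $f_\epsilon=(1-\epsilon)F+\epsilon g$, where $g$ has $k$ jumps and $0<\epsilon<1$. Repeat the list $z_1,\dots,z_m$ to form a word whose length is between $\delta_T$ and $\delta_T+m$. A given block of observations matches this word with probability at least $T^{-o(1)}$. The $\lfloor\sqrt T\rfloor$ observations following time $t$ contain $T^{1/2-o(1)}$ disjoint blocks, so one of them matches with probability tending to one.

Place $\sigma_1$ and $\sigma_2$ at the ends of that block, and the other $k-2$ points at fixed times in $(t,1)$, rounded to the grid. This segmentation is admissible. By \eqref{form} its value converges in probability to a constant, which tends to $a(F)+c$ as $\epsilon\to0$. On the other hand, $H(f_\epsilon)\to a(F)$. For small $\epsilon$ this contradicts $\max\widehat G\to H(f_\epsilon)$.

Hence $e_t(P,Q)=-e_t(Q,P)$ for all $t\in[0,1]$. By (C2), $e_t$ is then affine in $t$. By (C4), $e_1=0$ and $e_0(P,Q)=a(Q)-a(P)$. So \eqref{affine} holds with $d=0$ and $\Phi=a$, and $\Phi$ is convex by (C3). Summation by parts gives $G=\sum_in_i\Phi(P_i)$.
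\end{proof}

\section{Divergences and Energy Statistics}\label{Sec:energy}

We now apply the classification to sums of divergences. We then show that e-cp3o is inconsistent, and correct its objective.

\subsection{Sums of Adjacent Divergences}

Let $R(s,t,u;P,Q)$ be defined for $0\le s<t<u\le1$. Suppose that it is continuous in the sense of Assumption \ref{cont} and vanishes when $P=Q$. Put
$$G=\sum_{i=1}^kR(\sigma_{i-1},\sigma_i,\sigma_{i+1};P_{i-1},P_i),\qquad k\ge2.$$
The cp3o objective \eqref{cp3o} is the case in which $R$ depends on the times only through $t-s$ and $u-t$.

\begin{thm}\label{div}
\begin{itemize}
\item[(a)] The cp3o objective is Fisher consistent if and only if $R=d(P,Q)$ for a projective distance $d$ that does not depend on the lengths. It is never strictly Fisher consistent.
\item[(b)] For general $R$ and $k\ge3$, the objective is Fisher consistent if and only if $R=e_t(P,Q)$, where $e$ is nonnegative and satisfies (C1)--(C3).
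\item[(c)] Let $w$ be continuous, nonnegative and strictly concave on $[0,1]$, and let $\|\cdot\|$ be a norm on the span of $\cP-\cP$. Then $R=w(t)\|P-Q\|$ gives a strictly Fisher consistent objective.
\end{itemize}
\end{thm}
\begin{proof}
Suppose that $G$ is Fisher consistent. Evaluating \eqref{form} at constant paths gives $a=0$. Evaluating it at $P|_{\sigma_i}Q$ gives
\begin{equation}\label{Re}
R(\sigma_{i-1},\sigma_i,\sigma_{i+1};P,Q)=e_{\sigma_i}(P,Q).
\end{equation}
When $a=0$ and (C2) holds, (C4) is equivalent to $e\ge0$. If $k\ge3$, every triple $0<s<t<u<1$ occurs in \eqref{Re}, and the remaining triples follow by continuity. This proves necessity in (b).

In (a), take lengths $m,n>0$ with $m+n<1$. The cases $i=1$ and $i=k$ of \eqref{Re} give $R(m,n;\cdot,\cdot)=e_m=e_{1-n}$. So $e_t$ does not depend on $t$, and $R$ is a projective distance. Additivity along mixtures then makes $D$ identically zero. Sufficiency in (a) and (b) follows from Theorem \ref{main}.

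In (c), conditions (C1), (C2) and (C4) are immediate, and the function in (C3) is linear. Moreover $D=[w(t)-\lambda w(s)-(1-\lambda)w(u)]\,\|P-Q\|$, which is positive for $P\ne Q$.
\end{proof}

Part (a) excludes the Kullback--Leibler divergence, the Hellinger distance, and every nonconstant weighting by segment lengths. For the distances that remain, ties occur whenever $F_1$ is a mixture of $F_0$ and $F_2$, because $\tau_1$ can then be moved to the left at no cost. A Bernoulli sequence whose success probability rises twice is an example. The cross-entropy objective of \citet{serre}, used with a multinomial model, already violates Lemma \ref{spurious}: a spurious point adds the entropy of whichever segment contains it.

The theorem also bears on pruning. For three consecutive segments, \citet{james} consider the divergence between the first and the union of the other two, minus the two adjacent divergences. They introduce probabilistic pruning because a sure upper bound on this quantity may be hard to find. For the divergences in Theorem \ref{div}, condition (C1) and Lemma \ref{merge} give
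$$e_s(O,M)-e_s(O,P)-e_t(P,Q)\le e_s(P,M)-e_t(P,Q)\le-e_u(M,Q)\le0 .$$
So when these divergences are evaluated at empirical distributions, zero is such a bound for every data set.

\subsection{The Energy Statistic}

Fix $\alpha\in(0,2)$, and let $\cP$ be the set of distributions on $\mathbb R^p$ with a finite absolute $\alpha$th moment. For independent $X,X'\sim P$ and $Y,Y'\sim Q$, the energy distance is
$$\cE(P,Q)=2E|X-Y|^\alpha-E|X-X'|^\alpha-E|Y-Y'|^\alpha .$$
\citet{szekely} show that $\cE(P,Q)=c_{p,\alpha}\int|\phi_P(v)-\phi_Q(v)|^2|v|^{-p-\alpha}\,dv$, where $\phi_P$ and $\phi_Q$ are the characteristic functions and $c_{p,\alpha}>0$. Thus $\|P-Q\|=\cE(P,Q)^{1/2}$ is a Hilbert norm. We use this norm from now on.

The variables $\xi_i=\delta_{Z_i}-f(i/T)$, where $\delta_z$ is the point mass at $z$, are independent and centered in this Hilbert space. The definition of $\cE$ gives $E\|\xi_i\|^2=E|Z_i-Z_i'|^\alpha$, where $Z_i'$ is an independent copy of $Z_i$. Let $V$ be the largest of these numbers, and put
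$$N(t)=\frac1T\sum_{i\le tT}\xi_i,\qquad\nu=\max_t\|N(t)\| .$$
Doob's inequality gives $E\nu^2\le4V/T$.

The e-cp3o objective multiplies an estimate of $\cE$ by $mn/(m+n)^2$, where $m$ and $n$ are the two segment lengths. The ks-cp3o objective of \citet{zhang} uses the same weight. Both fail on a simple example.

\begin{prop}\label{counter}
Let $\tau=(0.1,0.9)$, let $F_0=F_2$ be standard normal, and let $F_1$ be normal with mean and variance one. In \eqref{cp3o} with $k=2$, let the divergence be $mn/(m+n)^2$ times one of the following: the energy U-statistic, the incomplete energy statistic of \citet{james} with a fixed window, or the Kolmogorov--Smirnov statistic. With probability tending to one, every maximizer satisfies $\max_j|\hat\sigma_j-\tau_j|>0.02$.
\end{prop}
\begin{proof}
Let $c>0$ be the relevant population distance between $F_0$ and $F_1$. We claim that, uniformly over adjacent segments of lengths at least $0.05$, the unweighted statistic is $cq+o_p(1)$. Here $q\in[0,1]$ is nonrandom, and $q=1$ when one segment is drawn from $F_0$ and the other from $F_1$.

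For the Kolmogorov--Smirnov statistic this follows from the Glivenko--Cantelli theorem, with $q$ the absolute difference of the two mixing proportions. For the energy U-statistic, $q$ is the square of that difference. Indeed $\nu\to0$ in probability, and the U-statistic differs by $O_p(1/T)$ from $\cE$ evaluated at the empirical distributions.

Apart from a bounded number of negligible terms, the incomplete statistic is built from three averages of $|Z_i-Z_j|^\alpha$. It is twice the average over pairs placed symmetrically about the split, minus the averages over consecutive pairs within each segment. Each average splits into at most two sums of independent variables with bounded moments of all orders. A deviation of fixed size from its mean thus has probability $O(T^{-4})$, and a union bound covers all $O(T^3)$ pairs of segments. The value of $E|X-X'|^\alpha$ is the same for $F_0$ and $F_1$, and only two consecutive pairs straddle a change. The claim follows, with $q$ the fraction of symmetric pairs whose members have different distributions.

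At $(0.1,0.2)$, rounded to the grid, the objective is therefore at least $c/4-o_p(1)$. Within $0.02$ of $\tau$, each weight is at most $0.12\cdot0.76/0.88^2<0.118$, so the objective is at most $0.236c+o_p(1)$.
\end{proof}

The proposition concerns the exact maximizer, which is the subject of the consistency theorem in \citet{james}. Their argument applies a single change point property to each of the three terms that involve a given candidate point. In two of those terms the point is an outer endpoint, and the property does not apply.

\subsection{A Corrected Objective}

Theorem \ref{div} leaves little freedom. Suppose that $W(s,t,u)\,\cE^\gamma$, with $\gamma>0$, is strictly Fisher consistent for some $k\ge3$. Part (b) forces $W$ to be a function of $t$ alone, additivity along mixtures forces $\gamma=1/2$, and $D>0$ forces $W$ to be strictly concave. We take $w(t)=t(1-t)$, as in \eqref{new}. For a segmentation with any number $\ell$ of points, and with empirical distributions $\widehat P_i$, let
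$$\widehat G(\sigma)=\sum_{i=1}^\ell\sigma_i(1-\sigma_i)\,\cE(\widehat P_{i-1},\widehat P_i)^{1/2}.$$
Here $D(s,t,u;P,Q)=(t-s)(u-t)\|P-Q\|$. Dynamic programming over the last two points, as in \citet{serre}, finds the maximizers for all $\ell\le K$ with $O(KT^3)$ evaluations of the divergence.

In what follows the path may depend on $T$. It has $k\ge1$ jumps, located at multiples of $1/T$. Put
$$\kappa_j=\|F_j-F_{j-1}\|,\quad\kappa=\min_j\kappa_j,\quad\Delta=\min_{0\le j\le k}(\tau_{j+1}-\tau_j),\quad\rho=\delta_T/T,\quad L=H(f)=\sum_jw(\tau_j)\kappa_j .$$
The empirical distribution of an admissible segment is within $2\nu/\rho$ of its population value, and $w\le1/4$. So every admissible $\sigma$ with $\ell$ points satisfies
\begin{equation}\label{noise}
|\widehat G(\sigma)-G(\sigma,f)|\le\ell\nu/\rho .
\end{equation}

\subsubsection*{Change Point Locations}

\begin{lem}\label{loss}
Let $\sigma$ have any number of points, and let $(s_j,u_j]$ be the segment of $\sigma$ that contains $\tau_j$. Then
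$$H(f)-G(\sigma,f)\ge\sum_{j=1}^k\kappa_j(\tau_j-s_j)(u_j-\tau_j).$$
\end{lem}
\begin{proof}
Let $\Lambda_i$ be the continuous function that is linear on each segment, equals one at $\sigma_i$, and vanishes at the other segment endpoints. Writing $f$ as a constant plus a sum of single jumps gives $P_i-P_{i-1}=\sum_j\Lambda_i(\tau_j)(F_j-F_{j-1})$. Hence
$$G(\sigma,f)\le\sum_j\kappa_j\sum_iw(\sigma_i)\Lambda_i(\tau_j).$$
Since $w(0)=w(1)=0$, the inner sum is the piecewise linear interpolant of $w$ at $\tau_j$. This equals $w(\tau_j)-(\tau_j-s_j)(u_j-\tau_j)$.
\end{proof}

\begin{lem}\label{loc}
Suppose that $\rho\le\Delta$, and let $\hat\sigma$ maximize $\widehat G$ over admissible segmentations with $k$ points. For all $x>0$,
$$\mathbb P\Big(T\max_j|\hat\sigma_j-\tau_j|>x\Big)\le\frac{2^{12}k^2V}{\kappa^2\Delta^4}\left(\frac1x+\frac1{\rho^2T}\right).$$
\end{lem}
\begin{proof}
We work on the event $\nu\le\kappa\rho\Delta^2/(32k)$. By Markov's inequality, its complement accounts for the second term of the bound.

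Since $\tau$ is admissible, \eqref{noise} gives $H(f)-G(\hat\sigma,f)\le2k\nu/\rho\le\kappa\Delta^2/16$. By Lemma \ref{loss}, each $\tau_j$ is within $\Delta/4$ of a point of $\hat\sigma$. There are only $k$ such points, so $h_j=|\hat\sigma_j-\tau_j|\le\Delta/4$ for all $j$. The segments of $\hat\sigma$ thus have length at least $\Delta/2$.

Let $\tilde f$ equal, on each true segment, the empirical distribution of that segment. Then $\widehat G(\tau)=H(\tilde f)$, and the jumps of $\tilde f$ have norm at least $\kappa-4\nu/\Delta\ge\kappa/2$. Applying Lemma \ref{loss} to $\tilde f$ gives
\begin{equation}\label{lower}
\widehat G(\hat\sigma)-G(\hat\sigma,\tilde f)\ge H(\tilde f)-G(\hat\sigma,\tilde f)\ge\frac{3\kappa\Delta}8\sum_jh_j .
\end{equation}
Let $\widetilde N$ be $N$ minus its linear interpolant through $\tau_0,\dots,\tau_{k+1}$. For grid points $s<u$, the empirical distribution of $(s,u]$ differs from $\tilde f(s,u]$ by $[\widetilde N(u)-\widetilde N(s)]/(u-s)$. Each segment enters at most two terms of the objective, and $\widetilde N(0)=\widetilde N(1)=0$. The left side of \eqref{lower} is therefore at most
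$$\frac2\Delta\sum_j\|\widetilde N(\hat\sigma_j)\|\le\frac2\Delta\sum_j\|N(\hat\sigma_j)-N(\tau_j)\|+\frac{4\nu}{\Delta^2}\sum_jh_j .$$
On our event $4\nu/\Delta^2\le\kappa\Delta/8$. With $h=\max_jh_j$ we conclude that
$$\frac{\kappa\Delta^2}8\,h\le\sum_j\|N(\hat\sigma_j)-N(\tau_j)\| .$$

Let $M_j(y)$ be the maximum of $T\|N(t)-N(\tau_j)\|$ over grid points with $T|t-\tau_j|\le2y$. Doob's inequality on each side of $\tau_j$ gives $EM_j(y)^2\le16yV$. If $y<Th\le2y$, then $\sum_jM_j(y)\ge\kappa\Delta^2y/8$, which has probability at most $2^{10}k^2V/(\kappa^2\Delta^4y)$. Summing over $y=x,2x,4x,\dots$ completes the proof.
\end{proof}

\subsubsection*{Number of Change Points}

Choose an upper bound $K$ and set $\delta_T=\lceil T/(4K)\rceil$. Let $\widehat G_\ell$ be the maximum of $\widehat G$ over admissible segmentations with $\ell$ points, with $\widehat G_0=0$, and let $\nabla_\ell=\widehat G_\ell-\widehat G_{\ell-1}$. Let $\theta$ be the mean of $\nabla_1,\dots,\nabla_K$ plus half their standard deviation. We estimate $k$ by
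$$\hat k=\max\{0\le\ell\le K:\nabla_1,\dots,\nabla_\ell>\theta\}.$$
This is the rule of \citet{james}, except that we include the increment from zero change points to one.

\begin{asm}\label{rates}
As $T\to\infty$, we have $K=o(T)$, $\ L=o(\kappa\Delta^2\sqrt K)$, and $K^3\sqrt{V/T}=o(L)$.
\end{asm}

For any fixed configuration of change points, this holds with $K=\lfloor T^{1/7}\rfloor$. The same choice allows $k=o(T^{1/42})$ evenly spaced changes, provided that $V$, the $\kappa_j$ and $1/\kappa$ stay bounded.

\begin{lem}\label{number}
Under Assumption \ref{rates}, $\mathbb P(\hat k=k)\to1$.
\end{lem}
\begin{proof}
Since $L\ge k\kappa\Delta/2$, the assumption gives $k=o(\Delta\sqrt K)$. For large $T$ we thus have $k<K$, $\Delta T\ge8$, and $\rho\le1/(3K)\le\Delta/4$. Let $G_\ell$ be the maximum of $G(\cdot,f)$ over admissible segmentations with $\ell$ points.

The true segments can be cut into at least $1/\rho-(k+1)\ge K+1$ admissible pieces. So $\tau$ has an admissible refinement with $\ell$ points for each $k\le\ell\le K$. By Lemma \ref{loss}, $G_\ell=L$ for these $\ell$.

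Now let $\ell<k$, and let $\sigma$ attain $G_\ell$. Some $\tau_j$ is at distance at least $\Delta/2$ from both ends of the segment $(s,u]$ of $\sigma$ that contains it. Put $B(t)=\int_s^t(f-f(s,u])$. By Lemma \ref{merge}, inserting $t\in(s,u)$ raises the objective by at least
$$(t-s)(u-t)\,\|f(s,t]-f(t,u]\|=(u-s)\|B(t)\| .$$
Choose a multiple $h$ of $1/T$ in $[\Delta/8,\Delta/4]$. We have $B(\tau_j+h)-2B(\tau_j)+B(\tau_j-h)=h(F_j-F_{j-1})$, so $\|B\|\ge\kappa\Delta/32$ at one of these three points. Inserting that point preserves admissibility. Hence $G_{\ell+1}-G_\ell\ge\kappa\Delta^2/32$.

The population increments are therefore at least $\kappa\Delta^2/32$ up to index $k$, vanish afterwards, and sum to $L$. By \eqref{noise},
$$\max_{\ell\le K}|\widehat G_\ell-G_\ell|\le4K^2\nu=o_p(L/K).$$
The $\nabla_\ell$ thus have mean $(1+o_p(1))L/K$. Their sum of squares is $O_p(L^2)$, so $\theta=O_p(L/\sqrt K)=o_p(\kappa\Delta^2)$. With probability tending to one, $\nabla_1,\dots,\nabla_k$ all exceed $\theta$, while $\nabla_{k+1}=o_p(L/K)$ does not.
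\end{proof}

\begin{thm}\label{final}
Suppose that Assumption \ref{rates} holds, and let $\hat\sigma$ attain $\widehat G_{\hat k}$. Then $\mathbb P(\hat k=k)\to1$, and on this event
$$T\max_j|\hat\sigma_j-\tau_j|=O_p\!\left(\frac{k^2V}{\kappa^2\Delta^4}\right).$$
In particular, for every fixed configuration of distributions with finite $\alpha$th moments, each change point is located to within $O_p(1)$ observations.
\end{thm}
\begin{proof}
Assumption \ref{rates} gives $V/T=o(\kappa^2\Delta^4K^{-5})$. Since $\rho\ge1/(4K)$ and eventually $k<K$, the second term in Lemma \ref{loc} tends to zero. The result now follows from Lemmas \ref{loc} and \ref{number}.
\end{proof}

\section{Conclusion}\label{Sec:end}

We have characterized the continuous local objectives that are maximized at the true change points, and those for which that maximizer is unique. If the terms depend only on the lengths and distributions of a few segments, uniqueness requires a strictly convex segment cost. If short segments are allowed, consistency leaves no room for any other term. A sum of divergences can identify every configuration only when its terms depend on position, and this principle gives a consistent replacement for the e-cp3o objective.

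The classification does not cover criteria that couple all segments through pooled ranks, or whose limits depend on the order of the observations within a segment. The corrected objective is not offered as a faster or more efficient alternative to kernel least squares: our exact search takes cubic time, and we have not optimized the rate at which the number of changes may grow.

\end{document}
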